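\documentclass[preprint,12pt]{elsarticle}
\usepackage{mathtools,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{Trainable Universality of Zero-Padded ReLU Convolutional Networks: A $d^2/\log d$ Depth Threshold for Gradient Flow from He Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zero-padded fully convolutional networks with kernel size three are universal approximators on images of side length $d\ge4$ once their depth reaches $d-1$.
We determine the depth at which training can use this property.
We consider ReLU networks of depth $d-1\le L\le d^2$ with $d\ge7$, images with unit-norm pixels, and gradient flow on the square loss, started with He weights, small random biases and a zero output layer.
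Sufficiently wide networks learn every continuous tensor-to-tensor map in mean square.
For polynomial maps of fixed degree and polynomially bounded coefficients, and for arbitrary bounded labels on separated images, time and width $e^{O(d^2/L)}$ suffice up to polynomial factors.
Conversely, a one-image task that only asks for absolute position takes time $e^{\Omega(d^2/L)}$, up to a polynomial factor, at every width.
The threshold for polynomial training time is therefore of order $d^2/\log d$.
The gap to $d-1$ is caused by the initialization: another data-independent Gaussian initialization gives polynomial time and width at the optimal depth $d-1$.
The results hold in every fixed spatial dimension.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\textit{Fully convolutional neural networks} map images to images \cite{long}, and they usually keep the image size by padding each layer with zeros.
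The padding has a substantial effect on what the network computes, because it reveals the absolute position of a pixel \cite{islam,kayhan}.

Hwang and Kang \cite{hk} turned this observation into a \textit{universal approximation property} (UAP).
On images of side length $d\ge4$, zero-padded convolutional neural networks (CNNs) with kernel size three approximate every continuous tensor-to-tensor function if and only if their depth is at least $d-1$.
Their construction detects the border and moves the resulting signal inward by one pixel per layer.

Those filters are chosen by hand.
In practice the filters are drawn at random and then trained, and a random filter spreads a signal instead of moving it.
Thus the UAP leaves open \textbf{the depth at which a zero-padded CNN can be trained to be universal}.

We answer this question for gradient flow on ReLU networks of depth $d-1\le L\le d^2$, where $d\ge7$.
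The loss is the square loss, labels are bounded, pixels have unit norm, hidden biases start small and random, and the output layer starts at zero.
All layers may be trained, and the networks have finite width.
In this setting we prove the following.
\begin{itemize}
\item From He initialization, wide CNNs learn every continuous target in mean square, already at depth $d-1$.
For fixed-degree polynomial targets with polynomially bounded coefficients, and for separated training images, time and width $e^{O(d^2/L)}$ suffice up to polynomial factors.
The images may agree at all pixels but one (Theorem \ref{thm:upper}).
\item A task that cannot be predicted at all from windows of radius $r$ takes time $e^{r^2/(16L)}$, up to polynomial factors.
This holds at every width for training sets of polynomial size, and above a polynomial width for every input distribution (Theorem \ref{thm:lower}).
\item Consequently, the depth threshold for polynomial training time from He initialization is of order $d^2/\log d$ (Corollary \ref{cor:threshold}).
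At the minimum depth for the UAP, the time is exponential in $d$.
\item Changing only the variances of the initial weights gives polynomial time and width at depth $d-1$ (Theorem \ref{thm:directional}).
\end{itemize}

\subsection{Organization}
Section 2 discusses earlier work, and Section 3 fixes the model.
Section 4 states the theorems and proves the two bounds for He initialization.
Section 5 treats the new initialization, and Section 6 concludes.
The appendices contain the probabilistic estimates.

\section{Related Works}
The UAP of CNNs was proved with a dense output layer by Zhou \cite{zhou}, for equivariant targets in \cite{pv,yarotsky,lls}, and for arbitrary tensor-to-tensor targets in \cite{hk}.
Stier \cite{stier} recently converted shallow zero-padded CNNs into deep narrow ones.
These are existence theorems.
Our upper bound follows the plan of \cite{hk}, in which the indicator of a border pixel is shifted and then multiplied by shifted inputs.
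We show that random filters carry out this plan, and we determine its cost.

The diffusive behavior of random filters is well known.
Luo et al.\ \cite{luo} found that the effective receptive field is roughly Gaussian with radius of order $\sqrt L$, and they observed that it can grow during training.
Xiao et al.\ \cite{xiao18} developed a mean-field theory of deep CNNs at initialization.
Spectral analyses of convolutional kernels \cite{bietti,geifman,xiao22} show a bias toward local functions at infinite width, and Liu et al.\ \cite{liu} reported that CNNs have difficulty learning coordinates.
To our knowledge, these works neither bound the training time of a finite zero-padded network from below nor give a matching upper bound.
Flatness of the loss near initialization is a familiar source of hardness \cite{sss}.
The exponential weights that we use to prove it go back to Combes and Thomas \cite{ct}.

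Optimization guarantees for over-parameterized CNNs were given in \cite{als,du,nh}.
They use a dense output layer, which supplies position directly, or assume that patches are distinct.
Neither is available in our setting.
We borrow several tools from this literature: the ReLU covariance formula \cite{cs}, the kernel of a random network and the zero output layer \cite{dfs,daniely}, and entrywise powers of Gram matrices \cite{os}.
Our treatment of changing activation patterns adapts the sparsity argument of Allen-Zhu, Li and Song \cite{als} to shared weights and weighted norms.
Assigning a direction to each group of channels resembles the shift layers of Wu et al.\ \cite{wu}.

\section{Notation and Definition}
\subsection{Notations}
The spatial dimension $D$ and the number $c$ of input channels are fixed.
The letter $K$ denotes positive constants that depend only on $D$ and $c$ and may change between occurrences.
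Throughout,
\begin{equation}
d\ge7,\qquad d-1\le L\le d^2,\qquad H=L-1 .
\end{equation}
The grid is $\Omega=\{1,\dots,d\}^D$, it has $N=d^D$ pixels, and $S=\{-1,0,1\}^D$.
A pixel is \textit{interior} if it lies in $\{2,\dots,d-1\}^D$.
We write $|j|$ for the maximum norm on $\mathbb Z^D$.
The symbol $\|\cdot\|$ is the Euclidean norm for tensors and parameter vectors, and the operator norm for linear maps.

For symmetric functions of two variables, $X\succeq Y$ means that $X-Y$ is positive semidefinite.
Products, quotients and powers of such functions are entrywise.
By the Schur product theorem, $X\succeq Y\succeq0$ and $X'\succeq Y'\succeq0$ imply $XX'\succeq YY'\succeq0$.

\subsection{Definitions}
\begin{itemize}
\item \textbf{Images:}
$\mathcal X=\{x\in\mathbb R^{c\times\Omega}:\|x(j)\|=1\text{ for all }j\in\Omega\}$.
For $c=1$ these are the binary images.
Images with $\|x(j)\|\le1$ are covered by appending the channel $\sqrt{1-\|x(j)\|^2}$.

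\item \textbf{CNN:}
Tensors are extended by zero outside $\Omega$.
A filter $W=(W_s)_{s\in S}$ acts by $(Wv)(j)=\sum_sW_sv(j-s)$ for $j\in\Omega$.
Set $h^0=x$ and
\begin{equation}
z^l=W^lh^{l-1}+b^l,\quad h^l=\max(z^l,0)\quad(1\le l\le H),\qquad f_\theta(x,\cdot)=W^Lh^H+b^L .
\end{equation}
Biases do not depend on the pixel, and there is one output channel.
The vector of all parameters is $\theta$, and $a=(W^L,b^L)$ is its output part.
From now on, hidden quantities without a subscript refer to the initial value $\theta_0$, and $W^l_\theta,z^l_\theta,h^l_\theta$ refer to $\theta$.

\item \textbf{Initialization:}
Each hidden layer consists of groups $g\in G$ of $C$ channels, with $|G|\le3^D$.
A \textit{profile} is a family of numbers $\omega_{gg'}(s)\ge9^{-D}/L$ with
$\sum_{s,g'}\omega_{gg'}(s)=\sum_{s,g}\omega_{gg'}(s)=1$.
Initially $a=0$, and all other parameters are independent centered Gaussians.
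Hidden biases have variance $1/L$, and the entries of $W^1$ have variance $3^{-D}$.
For $2\le l\le H$, an entry of $W^l_s$ from group $g'$ to group $g$ has variance $2\omega_{gg'}(s)/C$.
\textit{He initialization} \cite{he} is the case of one group and $\omega(s)=3^{-D}$.

\item \textbf{Task:}
A task is a Borel probability measure $\mu$ on $\mathcal X$ with a measurable target $y:\mathcal X\times\Omega\to[-1,1]$.
Its loss is $\Loss(\theta)=\frac12\E\,(f_\theta(x,i)-y(x,i))^2$, where $x\sim\mu$ and $i$ is an independent uniform pixel.
Note that $\Loss(\theta_0)\le\frac12$.

\item \textbf{Gradient Flow:}
We study $\dot\theta=-C^{-1}\nabla\Loss$.
The factor $C^{-1}$ keeps the speed of the output of order one as the width grows.
Because ReLU is not differentiable, we call a locally absolutely continuous curve starting at $\theta_0$ a gradient flow if
\begin{equation}\label{eq:flow}
\dot a=-C^{-1}\nabla_a\Loss,\qquad
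\Loss(\theta_0)-\Loss(\theta_T)=C\int_0^T\|\dot\theta_\tau\|^2d\tau\quad(T\ge0).
\end{equation}
Classical solutions satisfy \eqref{eq:flow}, also when some hidden parameters are frozen.
For finitely supported $\mu$, so does every Clarke subgradient trajectory, by the chain rule for semialgebraic functions \cite{ddkl}.
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:energy}
C\|\theta_T-\theta_0\|^2\le T\,(\Loss(\theta_0)-\Loss(\theta_T))\le T .
\end{equation}

\item \textbf{Local Predictor:}
An $r$-local predictor is a measurable function of the window $(x(i+j))_{|j|\le r}$, including any padded zeros.
Let $\Loss^*_r$ be the least loss of such a predictor.
A task is \textit{$r$-blind} if $\Loss_r^*=\Loss(\theta_0)$, that is, if the label has conditional mean zero given the window.
\end{itemize}

\section{Main Theorem}
\subsection{Problem Formulation}
We ask how the time needed to reach a small loss depends on the depth.
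Section \ref{sec:upper} proves the following upper bound.

\begin{theorem}[Training Attains the UAP]\label{thm:upper}
Use He initialization, and let $\Lambda=d\,e^{d^2/L}$.
There is a constant $K$ such that, for $T\ge1$ and $C\ge(dT)^K$, the following holds with probability at least $1-e^{-d}$.
For every task and $\varepsilon\in(0,1)$, every gradient flow satisfies $\Loss(\theta_T)\le\varepsilon$ in each of these cases:
\begin{enumerate}
\item Each $y(\cdot,i)$ is uniformly within $\varepsilon$ of a polynomial of degree at most $k$ whose coefficient vector has norm at most $M$, and $T\ge M^2\Lambda^{K(k+1)}/\varepsilon^2$.
\item The measure $\mu$ is supported on $n$ images at mutual distance at least $\delta\in(0,1]$, and $T\ge(n\Lambda/\delta)^K/\varepsilon^2$.
\end{enumerate}
\end{theorem}

By the Weierstrass theorem, the first case covers every continuous target when $T$ is large enough.
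Section \ref{sec:lower} shows that the exponential factor is necessary.

\begin{theorem}[Lower Bound on the Training Time]\label{thm:lower}
There is a constant $K$ with the following property.
Use He initialization, and fix a task, an integer $2\le r\le d$, and $\beta\in(0,1)$.
Assume either that $C\ge d^K$ and $Q=d/\beta$, or that $\mu$ is supported on $n$ images, $C$ is arbitrary and $Q=nd/\beta$.
Then, with probability at least $1-\beta$, every gradient flow satisfies
\begin{equation}\label{eq:lower}
\Loss(\theta_T)\ \ge\ \Loss_r^*-Q^K(1+T)\,e^{-r^2/(16L)}
\end{equation}
for all $T\le C/Q^K$.
If the task is $r$-blind, then \eqref{eq:lower} holds for all $T\ge0$.
\end{theorem}

For example, shifting a uniformly random binary image by $r+1$ pixels is an $r$-blind task.
A second example is the \textit{position task}.
Let $r=\lfloor d/3\rfloor$, and let $\mu$ be concentrated on one constant image.
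Put $y=\operatorname{sign}(i_1-\frac{d+1}2)$ on the block $\{r+1,\dots,d-r\}^D$ and $y=0$ elsewhere.
The pixels of the block have the same window and their labels sum to zero, so the task is $r$-blind.
Its initial loss is at least $1/K$.
It falls under both cases of Theorem \ref{thm:upper}, with $k=0$ and $n=1$.

\begin{corollary}[Depth Threshold]\label{cor:threshold}
Use He initialization, and let $L=L(d)$.
If $d^2/L=O(\log d)$, then the time and width required in Theorem \ref{thm:upper} are polynomial in $d,M,n,1/\delta,1/\varepsilon$ for fixed $k$.
If $L=o(d^2/\log d)$, then for any widths $C(d)$ and any polynomially bounded time, the loss on the position task decreases by only $o(1)$, with probability tending to one.
\end{corollary}
\begin{proof}
In the first case $\Lambda=d^{O(1)}$.
In the second, apply Theorem \ref{thm:lower} with $n=1$ and $\beta=1/d$.
The factor $e^{-r^2/(16L)}$ then decays faster than every power of $d$.
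\end{proof}

The \textit{directional initialization} has $G=S$ and the profile
\begin{equation}\label{eq:directional}
\omega_{gg'}(s)=\Big(1-\frac1L\Big)\one[s=g=g']+\frac{9^{-D}}L .
\end{equation}
Each group thus reads mostly from itself, and mostly from one direction.

\begin{theorem}[Polynomial Time at the Optimal Depth]\label{thm:directional}
With the directional initialization, Theorem \ref{thm:upper} holds with $\Lambda=d$.
In particular, it holds with $\Lambda=d$ at depth $L=d-1$.
\end{theorem}

No smaller depth is possible, because an output pixel then does not depend on the opposite border.

\subsection{Lemma}\label{sec:lemma}
Unless stated otherwise, the lemmas hold for every profile.
We first describe the covariances of an infinitely wide network.
Define
\begin{equation}
\kappa(\cos\phi)=\frac{\sin\phi+(\pi-\phi)\cos\phi}{\pi}\qquad(0\le\phi\le\pi).
\end{equation}
Standard Gaussians $\xi,\xi'$ with correlation $\rho$ satisfy $2\E[\xi_+\xi'_+]=\kappa(\rho)$ \cite{cs}.

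Write $u=(x,i)$, $u'=(x',i')$ and $u-s=(x,i-s)$.
Functions of $(u,u')$ are taken to be zero when either pixel is outside $\Omega$.
For a family $X=(X_g)_{g\in G}$, let
$(\mathcal AX)_g(u,u')=\sum_{s,g'}\omega_{gg'}(s)X_{g'}(u-s,u'-s)$.
Define
\begin{equation}\label{eq:cov}
\begin{gathered}
\Sigma^1_g(u,u')=\frac1L+3^{-D}\sum_s\langle x(i-s),x'(i'-s)\rangle,\\
\Gamma^l=\nu^l\,\kappa(\Sigma^l/\nu^l),\qquad \Sigma^{l+1}=\frac1L+\mathcal A\Gamma^l,
\end{gathered}
\end{equation}
where $\nu_g^l(u,u')=\sqrt{\Sigma^l_g(u,u)\Sigma^l_g(u',u')}$.
The diagonals of $\Gamma^l$ and $\Sigma^l$ agree.
Hence $1/L\le\nu^l\le2$, and $\nu^l$ does not depend on the images.

\begin{lemma}\label{lem:kappa}
The function $\kappa$ increases from $0$ to $1$ on $[-1,1]$.
It equals $\sum_k\kappa_k\rho^k$, with $\kappa_k\ge0$, $\kappa_1=\frac12$, and $\kappa_k\ge1/(\pi k^3)$ for even $k\ge2$.
If $\rho_0=0$ and $\rho_{m+1}=\kappa(\rho_m)$, then
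$\gamma:=\prod_{m<L}\kappa'(\rho_m)\ge d^{-K}$.
\end{lemma}
\begin{proof}
We have $\kappa'(\cos\phi)=1-\phi/\pi$ and $\kappa''(\rho)=\pi^{-1}(1-\rho^2)^{-1/2}$.
The binomial series and $\binom{2m}m4^{-m}\ge1/(2m+1)$ give the claims on the coefficients.
Write $\rho_m=\cos\phi_m$ with $0<\phi_m\le\pi/2$.
Then
\[
\phi_m(\phi_m-\phi_{m+1})\ge\rho_{m+1}-\rho_m=\frac1\pi\int_0^{\phi_m}\phi\sin\phi\,d\phi\ge\frac{\phi_m^3}{15}.
\]
Thus $1/\phi_{m+1}\ge1/\phi_m+1/15$, and $\phi_m\le15/(m+1)$.
Since $\kappa'(\rho_m)\ge e^{-\phi_m}$, we get $\gamma\ge(eL)^{-15}$.
\end{proof}

A profile defines a random walk.
It moves from $(j,g)$ to $(j-s,g')$ with probability $\omega_{gg'}(s)$, and it is killed on leaving $\Omega$.
Fix a group $g_0$.
Let $p_m(t,j)$ be the probability that the walk from $(t,g_0)$ is alive and at pixel $j$ after $m$ steps, and put
\begin{equation}
P=\min\{p_m(t,j):\ m\in\{L-3,L-2\},\ t,j\in\Omega,\ |t-j|\le m\}.
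\end{equation}

\begin{lemma}\label{lem:walk}
For He initialization, $P\ge d^{-K}e^{-Kd^2/L}$.
\end{lemma}
The proof is in \ref{app:walk}.

We next turn to finite networks.
The same parameters define a zero-padded network on any box $\Omega'\subset\Omega$.
Fix such a box, an input on it, a pixel $i$, and $\alpha\in[0,1]$.
Put
\[
\|v\|_\alpha^2=\sum_je^{-2\alpha|j-i|}\|v(j)\|^2,
\]
and use the same symbol for the induced operator norm.
Let $\Phi^l$ be the diagonal matrix with entries $\one[z^l>0]$, and let $B\ge3^{D+2}LN$.
A diagonal matrix $\widetilde\Phi^l$ with entries in $[0,1]$ is \textit{admissible} if the set $F$ of neurons where it differs from $\Phi^l$ satisfies $\|z^l\one_F\|\le\sqrt C/B$.
The initial network is \textit{$(B,\alpha)$-regular} on this input if $\|z^l\|\le B\sqrt C$ for all $l$, and
\begin{equation}\label{eq:regular}
\|W^l\widetilde\Phi^{l-1}W^{l-1}\cdots W^{m+1}\widetilde\Phi^m\|_\alpha\le Be^{\alpha^2(l-m)}\qquad(1\le m<l\le H)
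\end{equation}
for all admissible matrices.
Regularity is preserved when $B$ increases.

\begin{lemma}\label{lem:regular}
Assume $\alpha=0$ or He initialization.
For a constant $K$, the probability that $(B,\alpha)$-regularity fails is
\begin{enumerate}
\item at most $d^Ke^{-C/d^K}$ if $B\ge d^K$;
\item at most $d^KC^2/B$ in all cases.
\end{enumerate}
\end{lemma}
The proof is in \ref{app:regular}.
In a wide network admissible changes are sparse, and in a narrow one they are unlikely to exist.

\begin{lemma}\label{lem:stable}
If the network is $(B,0)$-regular and $\Delta=\|\theta-\theta_0\|\le B^{-5}$, then $\|z^l_\theta-z^l\|\le B^3\Delta\sqrt C$ for all $l\le H$.
\end{lemma}
\begin{proof}
Let $v^l=z_\theta^l-z^l$.
Then $h^l_\theta-h^l=\widetilde\Phi^lv^l$, where $\widetilde\Phi^l$ holds secant slopes of ReLU and differs from $\Phi^l$ only at neurons with $|z^l|\le|v^l|$.
Moreover,
\[
v^l=W^l\widetilde\Phi^{l-1}v^{l-1}+\big[(W^l_\theta-W^l)h_\theta^{l-1}+b^l_\theta-b^l\big],
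\]
where the first term is absent for $l=1$.
Suppose that the claim holds below layer $l$.
The earlier matrices $\widetilde\Phi^m$ are then admissible, and each bracket up to layer $l$ has norm at most $3^{D+1}B\Delta\sqrt C$.
Unrolling the recursion and using \eqref{eq:regular} gives
$\|v^l\|\le3^{D+1}LB^2\Delta\sqrt C\le B^3\Delta\sqrt C$.
\end{proof}

Let $\widehat\Gamma^l_{g,\theta}(u,u')=\frac2C\langle h^l_{g,\theta}(u),h^l_{g,\theta}(u')\rangle$, where $h^l_{g,\theta}(u)\in\mathbb R^C$ is the activation of group $g$ at pixel $i$ on input $x$.

\begin{lemma}\label{lem:uniform}
There is a constant $K$ such that, for $\eta\in(0,1)$ and $C\ge(d/\eta)^K$, the following holds with probability at least $1-e^{-d}$.
Whenever $\|\theta-\theta_0\|\le\eta d^{-K}$, we have $|\widehat\Gamma^H_{g_0,\theta}-\Gamma^H_{g_0}|\le\eta$ on all of $(\mathcal X\times\Omega)^2$.
\end{lemma}
The proof is in \ref{app:uniform}.

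\subsection{Upper Bound on the Training Time of CNNs}\label{sec:upper}
Keeping only the linear term of $\kappa$ in each layer would lose a factor $2^{-L}$.
We therefore linearize around a background covariance that does not depend on the images.
The next lemma shows that features then travel along the random walk with only a polynomial loss.

\begin{lemma}\label{lem:transport}
Let $l_0\in\{1,2\}$, and suppose that $0\preceq Y\preceq\Sigma^{l_0}_g$ for every $g$.
Then there is $Y^*$ with $0\preceq Y^*\preceq\Sigma^H_{g_0}$ and
\[
Y^*((x,t),(x',t))=\sum_{j\in\Omega}w(t,j)\,Y((x,j),(x',j)),\qquad w(t,j)\ge\gamma\,p_{H-l_0}(t,j),
\]
where $w$ does not depend on the images.
If $Y$ vanishes for $i\ne i'$, then so does $Y^*$.
\end{lemma}
\begin{proof}
Start with $X^{l_0}_g=0$ and $Y^{l_0}_g=Y$, and define
\[
X^{l+1}=\frac1L+\mathcal A\big[\nu^l\kappa(X^l/\nu^l)\big],\qquad
Y^{l+1}=\mathcal A\big[\kappa'(X^l/\nu^l)\,Y^l\big].
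\]
We claim that $X^l,Y^l\succeq0$ and $X^l+Y^l\preceq\Sigma^l$.
If this holds for $l$, the entries of $X^l/\nu^l$ lie in $[-1,1]$.
The Schur product theorem and the binomial formula give
\[
(\Sigma^l/\nu^l)^k\succeq(X^l/\nu^l)^k+k\,(X^l/\nu^l)^{k-1}\,Y^l/\nu^l .
\]
Multiply by $\kappa_k\nu^l$, sum over $k$, and apply $\mathcal A$.
These operations preserve $\succeq$, so the claim holds for $l+1$.

Like $\nu^l$, the function $X^l$ does not depend on the images.
A diagonal entry of $X^{l+1}/\nu^{l+1}$ is a weighted average of $1$ and of diagonal entries of $\kappa(X^l/\nu^l)$.
By induction, the diagonal entries of $X^l/\nu^l$ are at least $\rho_{l-l_0}$.
Now unroll the recursion for $Y^*=Y^H_{g_0}$, which shifts both pixels by the same amount.
For $i=i'=t$, each surviving path of the walk contributes its probability times a product of diagonal entries of $\kappa'(X^l/\nu^l)$.
This product is at least $\gamma$, because $\kappa'$ is increasing and at most one.
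\end{proof}

Let $I_t(u,u')=\one[i=i'=t]$ and $R_t(x,x')=(\Sigma^H_{g_0}/\nu^H_{g_0})((x,t),(x',t))$.
Note that $R_t(x,x)=1$, and that $R_t\ge0$ entrywise because $\kappa\ge0$.

\begin{lemma}\label{lem:features}
There is $\lambda\in[Pd^{-K},1]$ such that every interior pixel $t$ satisfies
\[
\Sigma^H_{g_0}\succeq\lambda I_t,\qquad R_t(x,x')\succeq\lambda\,(1+\langle x,x'\rangle).
\]
\end{lemma}
\begin{proof}
From $\Gamma^1\succeq\frac12\Sigma^1\succeq\frac1{2L}$ we obtain
\[
\Sigma^2_g\succeq\frac{9^{-D}}{2L^2}\sum_{s\in S}\one_\Omega(i-s)\one_\Omega(i'-s).
\]
On $\Omega$, the indicator of the corner $o=(1,\dots,1)$ equals
\[
\sum_{s\in\{0,1\}^D}(-1)^{s_1+\dots+s_D}\one_\Omega(i-s).
\]
The Cauchy--Schwarz inequality therefore gives $\Sigma^2_g\succeq d^{-K}I_o$, and the same holds for every corner by reflection.
Choose $o$ nearest to $t$, so that $|t-o|\le(d-1)/2\le L-3$.
Lemma \ref{lem:transport} with $l_0=2$ gives
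$\Sigma^H_{g_0}\succeq d^{-K}\sum_{j}w(j,o)I_j\succeq d^{-K}\gamma PI_t$.

Next, apply Lemma \ref{lem:transport} with $l_0=1$ and $Y=\Sigma^1_{g_0}$.
Every interior pixel $j$ satisfies $|t-j|\le d-3\le L-2$, so $w(t,j)\ge\gamma P$.
The sets $j+S$ with $j$ interior cover $\Omega$.
By \eqref{eq:cov} and $\nu^H\le2$,
\[
2R_t(x,x')\succeq\gamma P\,\big(1/L+3^{-D}\langle x,x'\rangle\big).
\]
Lemma \ref{lem:kappa} completes the proof.
\end{proof}

The output layer acts through
$\Theta(u,u')=\frac12\sum_{s}\Gamma^H_{g_0}(u-s,u'-s)$.
For odd $k$ and interior $t$, Lemmas \ref{lem:kappa} and \ref{lem:features} give
\[
\Gamma^H_{g_0}\succeq\kappa_{k+1}\Sigma^H_{g_0}\,(\Sigma^H_{g_0}/\nu^H_{g_0})^k\succeq\kappa_{k+1}\lambda\,I_t\,R_t^k .
\]
Each pixel $j$ has an interior pixel $t(j)$ with $j-t(j)\in S$.
Keeping this shift in $\Theta$ and averaging over $j$, we obtain
\begin{equation}\label{eq:dominate}
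\Theta(u,u')\succeq\frac{\lambda}{2\pi N(k+1)^3}\,\one[i=i']\,R_{t(i)}(x,x')^k\qquad(k\text{ odd}).
\end{equation}
The following lemma converts such an inequality into a training guarantee.

\begin{lemma}\label{lem:train}
There is a constant $K$ such that, for $T\ge1$ and $C\ge(dT)^K$, the following holds with probability at least $1-e^{-d}$, for all tasks and gradient flows.
Let $y^*$ be continuous on $\operatorname{supp}\mu\times\Omega$, with $|y-y^*|\le\varepsilon$ and $y^*(u)y^*(u')\preceq V^2\Theta(u,u')$ there.
Then $\Loss(\theta_T)\le V/(2\sqrt T)+\varepsilon/2$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:uniform} with $\eta=3^{-D}/T$.
By \eqref{eq:energy}, it covers $\theta_\tau$ for all $\tau\le T$ when $K$ is large.
Let $\psi=f_{\theta_\tau}-y$, so that $\E\psi^2\le1$.
Put $q(\tau)=\E[\psi(u)\Theta(u,u')\psi(u')]$ with $u,u'$ independent.
The output weights attached to group $g_0$ give
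\[
C\|\dot\theta\|^2\ge\frac{\|\nabla_a\Loss\|^2}C
\ge\frac12\sum_s\E\big[\psi(u)\widehat\Gamma^H_{g_0,\theta}(u-s,u'-s)\psi(u')\big]\ge q(\tau)-\frac1{2T}.
\]
Thus $\int_0^Tq\le1$ by \eqref{eq:flow}.
Since $f_\theta$ is linear in $a$, we have $\frac C2\frac d{d\tau}\|a\|^2=-\E[\psi f_\theta]$.
Since $a$ starts at zero, $\int_0^T\E[\psi f_\theta]\le0$.
The loss is non-increasing, and hence
\[
2T\Loss(\theta_T)\le\int_0^T\E\psi^2\le\int_0^T|\E[\psi y]|\le\int_0^T(V\sqrt q+\varepsilon)\le V\sqrt T+\varepsilon T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Lemmas \ref{lem:walk} and \ref{lem:features} give $\lambda\ge\Lambda^{-K}$.
By Lemma \ref{lem:train}, time $V^2/\varepsilon^2$ suffices, so it remains to bound $V$.

In the first case, let $y^*$ be the polynomial approximation, and let $m\in\{k,k+1\}$ be odd.
The function $(1+\langle x,x'\rangle)^m$ is a sum of the products $\chi(x)\chi(x')$ over all monomials $\chi$ of degree at most $m$, with coefficients at least one.
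Two applications of the Cauchy--Schwarz inequality give
\[
y^*(u)y^*(u')\preceq N\one[i=i']\,y^*(u)y^*(u')\preceq NM^2\one[i=i']\,(1+\langle x,x'\rangle)^m .
\]
By Lemma \ref{lem:features} and \eqref{eq:dominate}, we can take
\[
V^2=2\pi N^2M^2(m+1)^3\lambda^{-m-1}\le M^2\Lambda^{K(k+1)}.
\]

In the second case, take $y^*=y$.
Testing the second inequality of Lemma \ref{lem:features} on the difference of two point masses gives $2-2R_t(x,x')\ge\lambda\|x-x'\|^2$.
Thus $0\le R_t\le1-\lambda\delta^2/2$ on distinct training images.
Let $m$ be the least odd integer with $m\ge2\log(2n)/(\lambda\delta^2)$.
The $n\times n$ matrix $R_t^m$ has unit diagonal and off-diagonal entries in $[0,1/(2n)]$, so its eigenvalues are at least $\frac12$.
Since $y(u)y(u')\preceq nN\one[u=u']$, inequality \eqref{eq:dominate} allows
\[
V^2=4\pi nN^2(m+1)^3/\lambda\le(n\Lambda/\delta)^K.\qedhere
\]
\end{proof}

\subsection{Lower Bound on the Training Time of CNNs}\label{sec:lower}
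This subsection uses He initialization.
Fix $(x,i)$, and put
\[
\Omega'=\{j\in\Omega:|j-i|\le r\},\qquad A=\{j\in\Omega:|j-i|\le r/2\},\qquad\alpha=\frac r{4L}.
\]
The \textit{cropped network} applies the same parameters to the restriction of $x$ to $\Omega'$.
We mark its quantities with a bar and extend them by zero.
Pixels have unit norm, so the window around $i$ determines $\Omega'-i$.
Hence $\bar f_\theta(x,i)$ is an $r$-local predictor.
We compare the two networks first at $\theta_0$ and then in a neighborhood of $\theta_0$.

\begin{lemma}\label{lem:crop0}
$\E\sum_{l\le H}\|(z^l-\bar z^l)\one_A\|^2\le16DLNC\,e^{-r^2/(8L)}$.
\end{lemma}
\begin{proof}
Let $\delta_l(j)=\E\|z^l(j)-\bar z^l(j)\|^2$.
Negating the parameters of layer $l$ preserves their distribution and negates $(z^l,\bar z^l)$.
It follows first that each pre-activation has second moment at most $1+l/L\le2$, so $\delta_l\le8C$.
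Real numbers satisfy $(\xi_+-\xi'_+)^2+(\xi_--\xi'_-)^2\le(\xi-\xi')^2$, so the same symmetry gives $\E\|h^l(j)-\bar h^l(j)\|^2\le\delta_l(j)/2$.
Therefore
\[
\delta_{l+1}(j)\le3^{-D}\sum_s\delta_l(j-s)\qquad(j\in\Omega').
\]
In addition, $\delta_l=0$ outside $\Omega$, and $\delta_1(j)=0$ for $|j-i|<r$.
For $j\in A$, iteration bounds $\delta_l(j)$ by $8C$ times the probability that the walk with uniform steps in $S$ travels distance $r/2$ within $L$ steps.
By the maximal Hoeffding inequality, this probability is at most $2De^{-r^2/(8L)}$.
\end{proof}

Call $(x,i)$ \textit{good} if the following two conditions hold.
\begin{enumerate}
\item[(a)] The full network is $(B,0)$-regular and $(B,\alpha)$-regular, and the cropped network is $(B,0)$-regular.
\item[(b)] $\|(z^l-\bar z^l)\one_A\|\le\sqrt C/(3B)$ for all $l\le H$.
\end{enumerate}

\begin{lemma}\label{lem:crop}
If $(x,i)$ is good and $\|\theta-\theta_0\|\le B^{-5}$, then
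\[
|f_\theta(x,i)-\bar f_\theta(x,i)|\le B^5\sqrt C\,\|a\|\,e^{-r^2/(16L)} .
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:stable}, both $\|z_\theta^l-z^l\|$ and $\|\bar z_\theta^l-\bar z^l\|$ are at most $\sqrt C/(3B)$.
Thus $v^l=z^l_\theta-\bar z^l_\theta$ has norm at most $4B\sqrt C$.
Define $\widetilde\Phi^l$ by the secant slopes of ReLU between $z^l_\theta$ and $\bar z^l_\theta$ at the neurons over $A$ where $v^l\ne0$, and by $\Phi^l$ elsewhere.
It differs from $\Phi^l$ only at neurons over $A$ where
\[
|z^l|\le|z^l_\theta-z^l|+|\bar z^l_\theta-\bar z^l|+|\bar z^l-z^l| .
\]
By (b), it is admissible.

Put $\zeta^1=v^1$ and $\zeta^l=v^l-W^l_\theta\widetilde\Phi^{l-1}v^{l-1}$ for $l\ge2$.
Each $\zeta^l$ vanishes at the pixels with $|j-i|\le r/2-1$.
Since $\|W^l_\theta\|\le2B$ for $2\le l\le H$, we have $\|\zeta^l\|\le12B^2\sqrt C$.
It follows that $\|\zeta^l\|_\alpha\le12eB^2\sqrt Ce^{-\alpha r/2}$.
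Now write
\[
v^l=W^l\widetilde\Phi^{l-1}v^{l-1}+\big[(W^l_\theta-W^l)\widetilde\Phi^{l-1}v^{l-1}+\zeta^l\big],
\]
and note that $\|W^l_\theta-W^l\|_\alpha\le3^{D+1}B^{-5}$.
Let $U=\max_le^{-\alpha^2l}\|v^l\|_\alpha$.
Unrolling the recursion and using \eqref{eq:regular} gives
\[
U\le LB\big(3^{D+1}B^{-5}U+12eB^2\sqrt Ce^{-\alpha r/2}\big).
\]
The coefficient of $U$ on the right is at most $\frac12$, so $U\le24eLB^3\sqrt Ce^{-\alpha r/2}$.
The output at $i$ reads only pixels within distance one, and its bias cancels.
Therefore
\[
|f_\theta(x,i)-\bar f_\theta(x,i)|\le e\|a\|\,\|v^H\|_\alpha\le24e^2LB^3\sqrt C\,\|a\|\,e^{\alpha^2L-\alpha r/2}.
\]
Finally, $24e^2L\le B^2$ and $\alpha^2L-\alpha r/2=-r^2/(16L)$.
\end{proof}

\begin{proposition}\label{prop:flat}
Under the assumptions of Theorem \ref{thm:lower}, there is a constant $K_1$ such that, with probability at least $1-\beta$,
\[
\Loss(\theta)\ge\Loss_r^*-Q^{K_1}(1+\sqrt C\|a\|)\,e^{-r^2/(16L)}
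\qquad\text{whenever }\|\theta-\theta_0\|\le Q^{-K_1}.
\]
\end{proposition}
\begin{proof}
Let $K_0$ be the constant in Lemma \ref{lem:regular}, enlarged so that $d^{K_0}\ge3^{D+2}LN$.
If $C\ge d^{K_0+2}$, take $B=d^{K_0}$.
Condition (a) then fails for a given pair with probability at most $3d^{K_0}e^{-d^2}$.
If $C<d^{K_0+2}$, we are in the case of $n$ images.
Take $B=Q^K$ with $K$ large.
By the second part of Lemma \ref{lem:regular}, condition (a) then holds for all $nN$ pairs with probability at least $1-\beta/2$.

In both cases, Lemma \ref{lem:crop0} shows that (b) fails for a given pair with probability at most $d^KB^2e^{-r^2/(8L)}$.
By Fubini's theorem and Markov's inequality, with probability at least $1-\beta$ the pairs that are not good have measure at most $Q^Ke^{-r^2/(8L)}$.

Let $[\cdot]$ denote clipping to $[-1,1]$.
Clipping does not increase the loss, and $[\bar f_\theta]$ is $r$-local.
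Hence
\[
\Loss(\theta)\ge\tfrac12\E([f_\theta]-y)^2\ge\Loss_r^*-2\,\E\big|[f_\theta]-[\bar f_\theta]\big| .
\]
Bound the last integrand by Lemma \ref{lem:crop} on good pairs and by $2$ on the others.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Work on the event of Proposition \ref{prop:flat}, put $\epsilon=e^{-r^2/(16L)}$, and take $K\ge3K_1+1$.
If $T\le C/Q^K$, then \eqref{eq:energy} gives $\|\theta_T-\theta_0\|\le Q^{-K_1}$ and $\sqrt C\|a\|\le\sqrt T$.
The proposition then yields \eqref{eq:lower}.

Now suppose that $\Loss_r^*=\Loss(\theta_0)$, and let $T$ be arbitrary.
In the closed ball of radius $Q^{-K_1}/\sqrt C$ around $\theta_0$, the loss is at least $\Loss(\theta_0)-2Q^{K_1}\epsilon$.
If $\theta_T$ lies in this ball, we are done.
Otherwise, apply \eqref{eq:energy} at the first time the flow reaches its boundary.
This gives $Q^{-2K_1}\le2TQ^{K_1}\epsilon$, so $Q^KT\epsilon\ge1$.
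The right side of \eqref{eq:lower} is then negative, and the inequality holds.
\end{proof}

\begin{remark}
The theorem bounds the receptive field that training can use.
Fix $\beta$, and suppose that the width exceeds $d^K(1+T)$.
For any task, the loss at time $T$ is then at least $\Loss_r^*-1/d$ for a radius $r$ of order $\sqrt{L\log(d+T)}$.
\end{remark}

\section{Polynomial Training Time at the Optimal Depth}
The proof of Theorem \ref{thm:upper} used the specific form of He initialization only in Lemma \ref{lem:walk}.
It therefore suffices to replace the diffusive walk by one that keeps its direction.

\begin{proof}[Proof of Theorem \ref{thm:directional}]
The numbers \eqref{eq:directional} form a profile, since there are $9^D$ pairs $(s,g')$ and $9^D$ pairs $(s,g)$.
Let $|t-j|\le m\le L$.
Consider the path of length $m$ in which each coordinate moves from $t$ toward $j$ at unit speed and stops on arrival.
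It stays in $\Omega$, and its step $s$ changes at most $D$ times.
Let the walk enter the group $g'=s$ whenever it takes the step $s$.
The first step and the steps that change direction each have probability at least $9^{-D}/L$.
All other steps have probability at least $1-1/L$.
Hence
\[
P\ge(1-1/L)^L\,(9^{-D}/L)^{D+1}\ge d^{-K}.
\]
Lemma \ref{lem:features} now gives $\lambda\ge d^{-K}$, and the proof of Theorem \ref{thm:upper} applies with $\Lambda=d$.
\end{proof}

\section{Conclusion}
Zero-padded ReLU CNNs can represent general tensor-to-tensor maps from depth $d-1$.
In our setting, gradient flow from He initialization needs depth of order $d^2/\log d$ to learn even absolute position in polynomial time.
That depth also suffices for fixed-degree polynomial targets and separated training sets, and a directional initialization lowers it to $d-1$.

The results have several limits.
The upper bounds are proved in the regime where hidden weights move little, and their polynomial exponents are large.
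The constants multiplying $d^2/L$ in the two bounds do not match.
The lower bound for all times uses the zero output layer and the energy identity, so it does not cover stochastic or adaptive optimizers.
We have also excluded downsampling and normalization, which can carry information over long distances \cite{tian}.

\appendix
\section{Proofs in Section \ref{sec:lemma}}
We use the Bernstein and Hoeffding inequalities and the standard net estimates in \cite{vershynin}.

\subsection{Proof of Lemma \ref{lem:walk}}\label{app:walk}
The coordinates of the walk are independent, so we may assume $D=1$.
The transition matrix is symmetric.
It has the eigenvalue $\frac13(1+2\cos\frac\pi{d+1})$ with unit eigenvector $\sqrt{2/(d+1)}\sin\frac{\pi j}{d+1}$.
For even $n\le d^2$, this term of the spectral expansion gives $p_n(j,j)\ge d^{-K}$, and the other terms are nonnegative.
One resting step extends the bound to odd $n$.

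By symmetry, assume $0\le\ell=j-t\le m$.
Consider the sequences of $m$ steps with $n_-=\lfloor(m-\ell)/3\rfloor$ steps to the left, $n_-+\ell$ steps to the right, and all remaining steps zero.
Each of the three counts is within $\ell+2$ of $m/3$.
A type class on three symbols has probability at least $(m+1)^{-3}e^{-m\,\mathrm{KL}}$, where $\mathrm{KL}$ is the divergence of the type from the step distribution \cite[Theorem 11.1.4]{cover}.
Since $\mathrm{KL}\le\chi^2$, our sequences have total probability at least $(m+1)^{-3}e^{-9(\ell+2)^2/m}$.

Starting such a sequence just after a minimum of its partial sums gives a cyclic shift whose partial sums are nonnegative.
At least a fraction $1/m$ of the sequences therefore have nonnegative partial sums.
These walks reach $j$ by time $m$, before leaving $\{t,\dots,j\}$.
The strong Markov property and the return estimate give
$p_m(t,j)\ge d^{-K}e^{-9(\ell+2)^2/m}$.
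Since $m\ge L/2$ and $\ell<d$, the lemma follows. \qed

\subsection{Concentration at Initialization}
\begin{lemma}\label{lem:conc}
Fix a box in $\Omega$, two inputs on it, and $\eta\in(0,1)$, and define \eqref{eq:cov} on that box.
With probability at least $1-d^Ke^{-C\eta^2/d^K}$, we have $|\widehat\Gamma^l_{g,\theta_0}-\Gamma^l_g|\le\eta$ and $\|z^l_g(j)\|^2\le4C$ for these inputs and all layers, groups and pixels.
\end{lemma}
\begin{proof}
Given the earlier layers, the channels of $z^l_g$ are independent centered Gaussian fields with covariance $\widehat\Sigma^l_g$.
Here $\widehat\Sigma^1=\Sigma^1$ and $\widehat\Sigma^{l+1}=1/L+\mathcal A\widehat\Gamma^l$.
The conditional mean of $\widehat\Gamma^l$ is $\widehat\nu^l\kappa(\widehat\Sigma^l/\widehat\nu^l)$, where $\widehat\nu^l$ is formed from $\widehat\Sigma^l$.

Put $\eta_0=\eta/(3L^3)$.
Suppose that the diagonal of $\widehat\Sigma^l$ is at most $3$.
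By Bernstein's inequality, each entry of $\widehat\Gamma^l$ is then within $\eta_0$ of its conditional mean, and $\|z_g^l(j)\|^2\le4C$, each with failure probability at most $2e^{-C\eta_0^2/K}$.
The diagonal recursion is linear and non-expanding.
On these events, its error at layer $l$ is at most $l\eta_0\le1$, so the bound $3$ persists.
It also follows that $|\widehat\nu^l-\nu^l|\le\sqrt{3L}\,L\eta_0$.

On the convex cone $|\sigma|\le\nu$, both partial derivatives of $\nu\kappa(\sigma/\nu)$ lie in $[0,1]$.
The largest error thus grows by at most $\eta_0+\sqrt{3L}\,L\eta_0\le\eta/L$ per layer.
A union bound finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:regular}}\label{app:regular}
Let $E$ be multiplication by $e^{-\alpha|j-i|}$.
For $l\ge2$ and $1\le m<l$, put
\[
M^l=e^{-\alpha^2}EW^lE^{-1},\qquad J^{l,m}=M^l\Phi^{l-1}M^{l-1}\cdots\Phi^{m+1}M^{m+1}.
\]
The matrix $E$ commutes with diagonal matrices.
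To prove \eqref{eq:regular}, it therefore suffices to bound by $B$ the norm of $J^{l,m}$ with each $\Phi$ replaced by an admissible $\widetilde\Phi$.

\paragraph{Second moments}
Let $v$ depend only on layers before $l$, and condition on those layers.
Then
\begin{equation}\label{eq:moment}
\E\|M^lv\|^2\le2\|v\|^2,\qquad\E\|\Phi^lM^lv\|^2\le\|v\|^2 .
\end{equation}
For $\alpha=0$, the first bound follows from $\sum_{s,g}\omega_{gg'}(s)=1$.
For He initialization, let $s$ be uniform in $S$.
The variable $\xi=|j+s-i|-|j-i|$ lies in $[-1,1]$, and its mean is nonnegative by convexity.
Hoeffding's lemma gives $\E e^{-2\alpha\xi}\le e^{2\alpha^2}$, which proves the first bound.
The second follows by negating the parameters of layer $l$.

\paragraph{Part 2}
Let $n_0\le3^DN$ be the number of groups times the number of pixels, so that a layer has $n_0C$ neurons.
By \eqref{eq:moment}, the squared Frobenius norm of $J^{l,m}$ has mean at most $2n_0C$.
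Also $\E\|z^l\|^2\le2n_0C$.
Each pre-activation is conditionally Gaussian with variance at least $1/L$, so
\begin{equation}\label{eq:anti}
\mathbb P(|z|\le\eta\mid\text{earlier layers})\le\eta\sqrt L .
\end{equation}
Use Markov's inequality for the norms, and \eqref{eq:anti} with $\eta=\sqrt C/B$.
Outside an event of probability $d^KC^2/B$, we have $\|J^{l,m}\|\le B$ and $\|z^l\|\le B\sqrt C$, and $\Phi^l$ is the only admissible matrix in each layer.

\paragraph{Part 1}
We may assume that $C$ exceeds any fixed power of $d$, since the claim is otherwise trivial for large $K$.
Lemma \ref{lem:conc} gives the bound on $\|z^l\|$.

Divide a layer into $C$ slices, where a slice consists of one channel from every group, at all pixels.
Given the earlier layers, the slices are independent and identically distributed.
For a unit vector $v$, the part of $\sqrt CM^lv$ in one slice is a centered Gaussian vector with mean squared norm at most $2$.
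Its squared norm is therefore sub-exponential with an absolute constant.
By \eqref{eq:moment} and Bernstein's inequality, $\|\Phi^lM^lv\|^2\le1+1/L$ except with probability $e^{-C/(KL^2)}$.
For a fixed unit vector $v'$, independence of the slices also shows that $\langle v',M^lv\rangle$ is Gaussian with variance at most $2/C$.
Applying these facts layer by layer gives, for fixed unit vectors $v,v'$ and a constant $K_2$,
\[
\mathbb P\big(|\langle v',J^{l,m}v\rangle|>1/(4L)\big)\le(L+2)\,e^{-C/(K_2L^2)} .
\]

Choose $\sigma=d^{-K}$ so small that $2\sigma\log(9en_0/\sigma)\le1/(2K_2L^2)$.
There are at most $(en_0/\sigma)^{\sigma C}$ sets of $\lfloor\sigma C\rfloor$ neurons, and the unit sphere on each set has a $\frac14$-net of size at most $9^{\sigma C}$.
Take a union bound over pairs of net points and over $l,m$.
Outside an event of probability $d^Ke^{-C/d^K}$, every submatrix of every $J^{l,m}$ with at most $\sigma C$ rows and columns has norm at most $1/(2L)$.
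Partitioning into such blocks gives $\|J^{l,m}\|\le B_0:=3n_0/\sigma$.

Next, let $\eta=\sigma/(4n_0^2\sqrt L)$.
By \eqref{eq:anti}, a slice contains a neuron with $|z|\le\eta$ with conditional probability at most $\sigma/(4n_0)$.
By Hoeffding's inequality, outside another event of probability $d^Ke^{-C/d^K}$, each layer has at most $\sigma C/2$ such neurons.
A set $F$ with $\|z^l\one_F\|\le\sqrt C/B$ contains at most $C/(B\eta)^2$ further neurons.
For $B\ge d^K$, every admissible difference $\widetilde\Phi^l-\Phi^l$ is thus supported on at most $\sigma C$ neurons.
Its norm is at most one.

Expand the perturbed product in these differences.
There are at most $L^k$ terms with $k\ge1$ differences.
Each has two outer factors of norm at most $B_0$ and $k-1$ inner factors restricted to small submatrices.
The norm of the product is therefore at most
\[
B_0+B_0^2\sum_{k\ge1}L^k(2L)^{1-k}=B_0+2LB_0^2\le d^K .
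\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:uniform}}\label{app:uniform}
Take $B=d^K$ as in the first part of Lemma \ref{lem:regular}.
Choose a net of $\mathcal X\subset\mathbb R^{cN}$ with mesh $\eta(2B)^{-L-3}$.
The logarithm of its size can be taken to be at most $d^K\log(2/\eta)$.
We require three events:
\begin{itemize}
\item $(B,0)$-regularity at every point of the net;
\item the conclusion of Lemma \ref{lem:conc}, with error $\eta/4$, for every pair of net points;
\item $\|W^1\|\le B\sqrt C$.
\end{itemize}
The last event fails with probability at most $e^{-C}$, by Bernstein's inequality for the sum of the squared entries.
For $C\ge(d/\eta)^K$, a union bound shows that all three hold with probability at least $1-e^{-d}$.

Let $\|\theta-\theta_0\|\le\eta B^{-6}$.
On the net, Lemma \ref{lem:stable} gives $\|h^H_\theta-h^H\|\le\eta B^{-3}\sqrt C$, while $\|h^H\|\le B\sqrt C$.
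Thus $\widehat\Gamma^H$ changes by at most $\eta/4$ there.
The map $x\mapsto h^H_\theta$ is $(2B)^L\sqrt C$-Lipschitz, so passing from net points to arbitrary images changes $\widehat\Gamma^H_\theta$ by at most $\eta/4$.
Finally, $\Gamma^H$ is $1$-Lipschitz in each image, because $\nu^l$ does not depend on the images and $0\le\kappa'\le1$.
This last error is also at most $\eta/4$, and the four errors sum to at most $\eta$. \qed

\begin{thebibliography}{99}
\bibitem{als} Z. Allen-Zhu, Y. Li, Z. Song, A convergence theory for deep learning via over-parameterization, ICML, 2019.
\bibitem{bietti} A. Bietti, Approximation and learning with deep convolutional models: a kernel perspective, ICLR, 2022.
\bibitem{cs} Y. Cho, L. K. Saul, Kernel methods for deep learning, NeurIPS, 2009.
\bibitem{ct} J. M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators, Comm. Math. Phys. 34 (1973).
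\bibitem{cover} T. M. Cover, J. A. Thomas, Elements of Information Theory, 2nd ed., Wiley, 2006.
\bibitem{daniely} A. Daniely, SGD learns the conjugate kernel class of the network, NeurIPS, 2017.
\bibitem{dfs} A. Daniely, R. Frostig, Y. Singer, Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity, NeurIPS, 2016.
\bibitem{ddkl} D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee, Stochastic subgradient method converges on tame functions, Found. Comput. Math. 20 (2020).
\bibitem{du} S. S. Du, J. D. Lee, H. Li, L. Wang, X. Zhai, Gradient descent finds global minima of deep neural networks, ICML, 2019.
\bibitem{geifman} A. Geifman, M. Galun, D. Jacobs, R. Basri, On the spectral bias of convolutional neural tangent and Gaussian process kernels, NeurIPS, 2022.
\bibitem{he} K. He, X. Zhang, S. Ren, J. Sun, Delving deep into rectifiers, ICCV, 2015.
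\bibitem{hk} G. Hwang, M. Kang, Universal approximation property of fully convolutional neural networks with zero padding, arXiv:2211.09983.
\bibitem{islam} M. A. Islam, S. Jia, N. D. B. Bruce, How much position information do convolutional neural networks encode?, ICLR, 2020.
\bibitem{kayhan} O. S. Kayhan, J. C. van Gemert, On translation invariance in CNNs: convolutional layers can exploit absolute spatial location, CVPR, 2020.
\bibitem{lls} Q. Li, T. Lin, Z. Shen, On the universal approximation property of deep fully convolutional neural networks, arXiv:2211.14047.
\bibitem{liu} R. Liu et al., An intriguing failing of convolutional neural networks and the CoordConv solution, NeurIPS, 2018.
\bibitem{long} J. Long, E. Shelhamer, T. Darrell, Fully convolutional networks for semantic segmentation, CVPR, 2015.
\bibitem{luo} W. Luo, Y. Li, R. Urtasun, R. Zemel, Understanding the effective receptive field in deep convolutional neural networks, NeurIPS, 2016.
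\bibitem{nh} Q. Nguyen, M. Hein, Optimization landscape and expressivity of deep CNNs, ICML, 2018.
\bibitem{os} S. Oymak, M. Soltanolkotabi, Toward moderate overparameterization: global convergence guarantees for training shallow neural networks, IEEE J. Sel. Areas Inf. Theory 1 (2020).
\bibitem{pv} P. Petersen, F. Voigtlaender, Equivalence of approximation by convolutional neural networks and fully-connected networks, Proc. Amer. Math. Soc. 148 (2020).
\bibitem{sss} S. Shalev-Shwartz, O. Shamir, S. Shammah, Failures of gradient-based deep learning, ICML, 2017.
\bibitem{stier} J. Stier, Trading width for depth: exact and approximate serialization of shallow neural networks into deep narrow networks, with an extension to convolutional architectures, arXiv:2612.05557.
\bibitem{tian} Q. Tian, Beyond receptive fields: sequence-pooled normalization can supply most of a sequence labeler's context, arXiv:2608.18576.
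\bibitem{vershynin} R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
\bibitem{wu} B. Wu et al., Shift: a zero FLOP, zero parameter alternative to spatial convolutions, CVPR, 2018.
\bibitem{xiao22} L. Xiao, Eigenspace restructuring: a principle of space and frequency in neural networks, COLT, 2022.
\bibitem{xiao18} L. Xiao, Y. Bahri, J. Sohl-Dickstein, S. S. Schoenholz, J. Pennington, Dynamical isometry and a mean field theory of CNNs, ICML, 2018.
\bibitem{yarotsky} D. Yarotsky, Universal approximations of invariant maps by neural networks, Constr. Approx. 55 (2022).
\bibitem{zhou} D.-X. Zhou, Universality of deep convolutional neural networks, Appl. Comput. Harmon. Anal. 48 (2020).
\end{thebibliography}
\end{document}
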